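\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\iu}{\mathrm{i}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}

\title{\LARGE\bf Worst-case data rate and delay margin of nonlinear feedforward systems under small disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Without disturbances, nonlinear feedforward systems can be stabilized with an arbitrarily small data rate and an arbitrarily large delay. We show that a disturbance of any amplitude $d>0$ can destroy both properties. Consider the worst case over the $n$-dimensional systems whose nonlinearities obey a unit quadratic bound near the origin, and let $d$ be sufficiently small, depending on $n$. Then the data rate needed to keep the state bounded is $n\,d^{1/(n-1)}/(\pi\ln 2)$ and the delay margin is $n\,d^{-1/(n-1)}/\eu$, up to a factor which depends only on $n$ and tends to one as $n\to\infty$. Up to this factor, both limits are met at once by a single encoder--decoder pair, which knows $d$ but requires neither a model of the nonlinearities nor a bound on the initial state.
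\end{abstract}

\section{Introduction}

A basic question in control over networks is how many bits per unit of time a feedback loop needs. For linear systems the threshold is determined by the unstable eigenvalues. It does not move when a bounded disturbance is added, provided that convergence is replaced by boundedness \cite{hov,tm}. A larger disturbance produces a larger state, but it does not call for a faster channel. See \cite{ne} for random disturbances, and \cite{ln,zy} for designs in which no bound on the disturbance is known.

For nonlinear systems, the eigenvalues of the linearization determine the rate needed for local stabilization \cite{nemm}. Non-local results are available for systems in \emph{feedforward} form, whose linearization is a chain of integrators. These systems can be stabilized by saturated feedback \cite{teel}, with any delay at the input \cite{mmf}. Designs based on sampled measurements are given in \cite{kk1,kk2}, the latter allowing uncertain terms which vanish at the origin. De Persis proved that feedforward systems can be stabilized at any positive data rate \cite{dp05}, and then that semi-global stabilization at any positive rate remains possible when the channel has an arbitrarily large delay \cite{dp07}. No persistent disturbance acts on the process in \cite{dp07}.

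In this paper we ask whether the result of \cite{dp07}, like its linear counterpart, survives such a disturbance. It does not, however small the disturbance is. A slow or late channel leaves fluctuations in the state, and a quadratic term can turn them into a drift which no control can oppose. We determine the resulting rate threshold and delay margin, in the worst case over the class and for small disturbances. The exponents are exact in every dimension $n\ge2$, and the constants are asymptotically exact as $n\to\infty$. In that limit there is no trade-off between rate and delay.

Lower bounds based on volume expansion, such as those in \cite{yuksel}, do not detect this threshold, because the flow of a feedforward system preserves volume. Rates which depend on the disturbance are known to arise when a performance level or an invariant set is prescribed \cite{ack,bdso,trz}. The closest result of this kind that we know is due to Nakahira, Matni and Doyle \cite{nmd}, who computed the optimal peak error of a scalar discrete-time linear system with delay and quantization. Here nothing is prescribed except boundedness. As a by-product, however, we obtain an asymptotic counterpart of their formula for long chains of integrators.

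Several of our tools come from elsewhere. Quadratic drifts are a classical obstruction to local controllability \cite{bm}. The bound on the rate is a volume estimate in the spirit of Kolmogorov and Tikhomirov \cite{kt}. The encoder is a predictive quantizer (cf.~\cite{hov,zke}), whose range is controlled by an $\ell^1$ estimate as in sigma--delta modulation \cite{gunturk}. Writing the state as that of a linear model plus a mismatch is an idea from anti-windup design \cite{tk}, and the mismatch is removed one variable at a time, as in \cite{teel}.

Section \ref{sec.prel} describes the process and the channel, and Section \ref{sec.main} states the results. The system is rescaled in Section \ref{sec.coord}, and the proofs are in Section \ref{sec.analysis}. Two technical lemmas are proved in the Appendix.

\medskip
\noindent{\bf Notation.}
Throughout, $n\ge2$ and $m=n-1$. We write $X_i=(x_i,\ldots,x_n)$. The Euclidean norm is $|\cdot|$ and the maximum norm is $|\cdot|_\infty$. We set $\sat(s)=s/\max\{1,|s|\}$. On sequences, $q$ is the backward shift, $(qc)_k=c_{k-1}$, and $\nabla=1-q$. For a power series $G(q)$, $\|G\|_1$ is the sum of the absolute values of its coefficients. A property holds \emph{eventually} if it holds from some time on. That time may depend on the solution.

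\section{Preliminaries}\label{sec.prel}

We add a disturbance $w$ to the systems of \cite{dp07}:
\begin{equation}\label{process}
\begin{aligned}
\dot x_i&=x_{i+1}+h_i(X_{i+1})+w_i, \qquad i=1,\ldots,n-1,\\
\dot x_n&=u+w_n .
\end{aligned}
\end{equation}
Given $M\ge1$, let $\F(n,M)$ be the class of systems (\ref{process}) in which each $h_i$ is $C^2$ and
\begin{equation}\label{M}
|h_i(X_{i+1})|\le M|X_{i+1}|^2\quad\text{whenever } |X_{i+1}|_\infty\le1 .
\end{equation}
No growth condition is imposed outside the unit box. A \emph{disturbance of amplitude $d$} is a measurable function $w$ with $|w(t)|_\infty\le d$ for all $t$. The equations can be integrated one at a time, starting from the last. Hence solutions exist for all $t\ge0$ whenever $u$ is measurable and locally bounded.

\subsection{Encoders and decoders}

A \emph{scheme} consists of the following objects.
\begin{itemize}
\item Transmission times $0=t_0<t_1<\cdots$ with $t_k\to\infty$, and packet lengths $N(t_k)$, all fixed in advance.
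\item An \emph{encoder}, which at time $t_k$ sends $N(t_k)$ bits. These are an arbitrary function of the state trajectory on $[0,t_k]$. They arrive at time $t_k+\theta$, where $\theta\ge0$ is the delay.
\item A \emph{decoder}, which produces $u(t)$ as a function of $t$ and of the packets received up to time $t$. This function is measurable and locally bounded in $t$.
\end{itemize}
Memory and computation are not restricted. As in \cite{tm,dp07}, the average data rate is
\begin{equation}\label{adr}
R_{av}=\limsup_{k\to\infty}\frac1{t_k}\sum_{j=0}^kN(t_j).
\end{equation}
If $S(t)$ is the number of bits sent in $[0,t]$, then (\ref{adr}) implies
\begin{equation}\label{bits}
\limsup_{t\to\infty}S(t)/t\le R_{av}.
\end{equation}

\subsection{A system with a quadratic drift}

Our negative results concern one member of $\F(n,M)$, namely
\begin{equation}\label{bad}
h_1=Mx_2^2,\qquad h_i=0\quad(2\le i\le n-1).
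\end{equation}
Suppose that only $w_n$ is nonzero, and put $\zeta=x_2+1/(2M)$. Then
\begin{equation}\label{drift}
\zeta^{(m)}=u+w_n,\qquad
x_1(t)=x_1(0)+M\int_0^t\Big(\zeta^2-\frac1{4M^2}\Big)dt' .
\end{equation}
Thus $x_1$ can stay bounded only if the long-run mean square of $\zeta$ is at most $1/(4M^2)$. Boundedness of the nonlinear system imposes a performance requirement on a chain of $m$ integrators.

\section{Main result}\label{sec.main}

\begin{definition}
Let $d>0$. A pair $(R,\theta)$, with $R>0$ and $\theta\ge0$, is \emph{admissible} for $\F(n,M)$ if each system in $\F(n,M)$ has a scheme with $R_{av}\le R$ such that, with delay $\theta$ and $x(0)=0$, the solution is bounded for every disturbance of amplitude $d$.
\end{definition}

\begin{remark}
The requirement is weak on purpose, since this strengthens the negative result. The scheme may depend on the $h_i$, the initial state is known, and the bound may depend on $w$. The scheme that we construct does not take advantage of any of these concessions.
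\end{remark}

Define
\begin{equation}\label{star}
R_*=\frac{n}{\pi\ln2}\,(Md)^{1/(n-1)},\qquad
\theta_*=\frac n{\eu}\,(Md)^{-1/(n-1)} .
\end{equation}

\begin{theorem}\label{main}
There are constants $c_n\ge1$ and $\delta_n>0$, depending only on $n$, with $c_n=1+O(n^{-1/2}\ln n)$ as $n\to\infty$, such that the following holds for all $n\ge2$, $M\ge1$ and $d>0$.
\begin{itemize}
\item[(i)] If $R<R_*/c_n$ or $\theta>c_n\theta_*$, then $(R,\theta)$ is not admissible for $\F(n,M)$.
\item[(ii)] If $Md\le\delta_n$, $R\ge c_nR_*$ and $\theta\le\theta_*/c_n$, then $(R,\theta)$ is admissible for $\F(n,M)$. Moreover, one scheme works for all systems in $\F(n,M)$ and all initial states.
\end{itemize}
\end{theorem}

The two parts follow from two more explicit statements.

\begin{proposition}\label{lower}
Consider the system (\ref{process}), (\ref{bad}), with any $d>0$, any initial state and any scheme. If
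\begin{equation}\label{lowercond}
R_{av}<\frac m{\pi\ln2}\Big(\frac{4Md}5\Big)^{1/m}
\qquad\text{or}\qquad
\theta>\Big(\frac{m!\sqrt{2m+1}}{2Md}\Big)^{1/m},
\end{equation}
then there is a disturbance of amplitude $d$, acting only on the last equation, for which $\limsup_{t\to\infty}x_1(t)/t>0$.
\end{proposition}

For the second statement we need the positive numbers
\begin{equation}\label{rtheta}
r_n=\frac n{\pi\ln2}+3\sqrt m\,\log_2(30m),\qquad
\vartheta_n=n\Big(\frac1{\eu}-\frac1{3\sqrt m}\Big).
\end{equation}

\begin{proposition}\label{upper}
There are constants $T_n$ and $C_n$, depending only on $n$, with the following property. Suppose that $T$ satisfies
\begin{equation}\label{uppercond}
T\ge\max\Big\{T_n,\ \frac{r_n}R,\ \frac\theta{\vartheta_n}\Big\},\qquad
1620\,m^2MdT^m\le1 .
\end{equation}
Then there is a scheme with periodic transmissions, constant packet length and $R_{av}\le R$, which depends only on $n$, $d$ and $T$, such that for every system in $\F(n,M)$, every $x(0)\in\R^n$ and every disturbance of amplitude $d$, one has $|u(t)|\le C_nd$ for all $t$ and, eventually,
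\begin{equation}\label{ultimate}
|x_i(t)|\le C_n\,d\,T^{\,n+1-i},\qquad i=1,\ldots,n .
\end{equation}
\end{proposition}

\begin{remark}
Because of the exponent $1/(n-1)$, very small disturbances matter. For $n=10$, $M=1$ and $d=10^{-9}$, Proposition \ref{lower} requires more than $0.4$ bits per unit of time and a delay below $46$. For $d=0$, any positive rate and any delay are allowed \cite{dp07}.
\end{remark}

\begin{remark}
If we let first $d\to0$ and then $n\to\infty$, the admissible set, in the variables $R/R_*$ and $\theta/\theta_*$, tends to the rectangle $[1,\infty)\times[0,1]$. To leading order, a faster channel does not increase the delay margin, and a shorter delay does not save bits. We have not tried to optimize $c_n$, which is large for small $n$, or to estimate $\delta_n$.
\end{remark}

The same arguments give a linear result, in which $d$ need not be small. Consider the chain $\zeta^{(m)}=u+w$, $|w|\le d$, starting at rest. Let $E_m(d,R,\theta)$ be the infimum of $\sup_w\sup_t|\zeta(t)|$ over all schemes with $R_{av}\le R$ and delay $\theta$.

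\begin{corollary}\label{linear}
As $m\to\infty$, uniformly in $d>0$, $R>0$ and $\theta\ge0$,
\[
\Big(\frac{E_m(d,R,\theta)}d\Big)^{1/m}
=\Big(1+O\Big(\frac{\ln m}{\sqrt m}\Big)\Big)
\max\Big\{\frac{\eu\,\theta}m,\ \frac m{\pi R\ln2}\Big\}.
\]
\end{corollary}

\section{Change of coordinates}\label{sec.coord}

For $T\ge1$ we introduce the time $s=t/T$ and the variables $z$, $v$ defined by
\begin{equation}\label{scaling}
x_i(Ts)=d\,T^{\,n+1-i}z_i(s),\qquad u(Ts)=d\,v(s).
\end{equation}
Similar scalings are used in \cite{mmf,dp07}. A prime denotes $d/ds$, and we set $\mu=MdT^m$.

\begin{lemma}\label{coc}
In the coordinates (\ref{scaling}), a system in $\F(n,M)$ with a disturbance of amplitude $d$ reads
\begin{equation}\label{zsys}
z_i'=z_{i+1}+\varphi_i\quad(i<n),\qquad z_n'=v+\varphi_n,
\end{equation}
where $|\varphi_n|\le1$. If $i<n$ and $\mu T^{2-j}|z_j|\le1$ for all $j>i$, then
\begin{equation}\label{phi}
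|\varphi_i|\le\frac1T+\mu T^{1-i}\sum_{j>i}T^{-2(j-i-1)}z_j^2 .
\end{equation}
\end{lemma}

\begin{proof}
Differentiation gives (\ref{zsys}) with $\varphi_n=w_n/d$ and $\varphi_i=(h_i+w_i)/(dT^{n-i})$ for $i<n$. Since $x_j=(\mu/M)T^{2-j}z_j$ and $M\ge1$, the assumption implies $|X_{i+1}|_\infty\le1$. Now use (\ref{M}) and the identity $Mx_j^2/(dT^{n-i})=\mu T^{3+i-2j}z_j^2$.
\end{proof}

For bounded $z$ and large $T$, the only terms which are not small are $\varphi_n$ and the term $\mu z_2^2$ in the bound on $\varphi_1$. We therefore need an accurate estimate of $z_2$, while for the other variables any bound depending only on $n$ will do.

\section{Analysis}\label{sec.analysis}

We first design a scheme for a linear chain. We then use it to control the nonlinear system, and finally we prove the lower bounds. The design uses the constants
\begin{equation}\label{constants}
\Delta=\frac1{3\sqrt m},\qquad H=(m!)^{1/m},\qquad
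\eta=\Big(\frac\Delta2\Big)^m,\qquad \Gamma=54m^2 .
\end{equation}
Since $n^m/m!=\prod_{k=1}^m(1+1/k)^k\le\eu^m$, we have $n/\eu\le H\le m$. Therefore
\begin{equation}\label{H}
H-n\Delta\ge\vartheta_n>0,\qquad \eta\,\eu^H\le(\eu/6)^m\le1 .
\end{equation}

\subsection{A scheme for a chain of integrators}

The encoder needs a prediction filter and the decoder needs an interpolation kernel. They are provided by the next two lemmas, which are proved in the Appendix.

\begin{lemma}\label{filter}
Let $\rho=\sqrt2\,\eu^{n\Delta/\pi}$. There is a real polynomial $a$ of degree at most $m$, with $a(0)=1$, such that
\[
\Big\|\frac{\Delta^m}{a(q)}\Big\|_1\le(2m+1)\rho,\qquad
\Big\|\frac{(1-q)^m}{a(q)}\Big\|_1\le(2m+1)\rho .
\]
\end{lemma}

\begin{lemma}\label{kernel}
There is a $C^\infty$ function $\beta$, with $\beta(t)=0$ for $|t|\ge n$, such that for all $t\in\R$ and all polynomials $P$ of degree less than $m$,
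\[
\sum_{k\in\Z}P(k)\beta(t-k)=P(t),\qquad \sum_{k\in\Z}|\beta(t-k)|\le6m^2 .
\]
\end{lemma}

Consider the chain of $m$ integrators
\begin{equation}\label{model}
\xi_i'=\xi_{i+1}+b_i\quad(2\le i<n),\qquad \xi_n'=v+b_n,\qquad \xi(0)=0,
\end{equation}
driven by measurable inputs which satisfy
\begin{equation}\label{b}
|b_i|\le\eta_i,\qquad\text{where }\eta_n=2\text{ and }\eta_i=\eta\text{ for }2\le i<n .
\end{equation}

\begin{lemma}\label{core}
There are rules which produce symbols $y_0,y_1,\ldots$ and a control $v$ such that, for every $b$ satisfying (\ref{b}):
\begin{itemize}
\item[(a)] $y_k$ depends only on $b$ restricted to $[0,k\Delta]$, and is described by a fixed number $N\le r_n\Delta$ of bits;
\item[(b)] $v(s)$ depends only on $s$ and on those $y_k$ for which $k\Delta+\vartheta_n\le s$;
\item[(c)] for all $s\ge0$, $|\xi_2(s)|\le\Gamma$, $|\xi(s)|_\infty\le K$ and $|v(s)|\le K$, where $K$ depends only on $n$.
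\end{itemize}
\end{lemma}

\begin{proof}
\emph{Forecast.} Let $\bar\xi$ be the solution of (\ref{model}) with $v=0$, and let $f=\bar\xi_2$. Extend $b$ and $\bar\xi$ by zero to negative times. For $s\in\R$, the polynomial
\[
P_s(\sigma)=\sum_{j=0}^{m-1}\bar\xi_{j+2}(s)\frac{(\sigma-s)^j}{j!}
\]
is determined by the values of $b$ up to time $s$. By variation of constants,
\[
f(\sigma)-P_s(\sigma)=\sum_{j=1}^m\int_s^\sigma\frac{(\sigma-\lambda)^{j-1}}{(j-1)!}\,b_{j+1}(\lambda)\,d\lambda .
\]
Together with (\ref{H}) and (\ref{b}), this gives
\begin{equation}\label{forecast}
|f(\sigma)-P_s(\sigma)|\le\frac{2H^m}{m!}+\eta\,\eu^H\le3\qquad\text{if }|\sigma-s|\le H .
\end{equation}
For $k\in\Z$ put $\sigma_k=k\Delta+H$ and $f_k=f(\sigma_k)$. The function $f$ is the sum, over $j=1,\ldots,m$, of the $j$-fold integrals of $b_{j+1}$. The $j$th difference, with step $\Delta$, of the $j$th summand is at most $\Delta^j\eta_{j+1}$ in absolute value, and each further difference at most doubles the bound. Hence
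\begin{equation}\label{diff}
|(\nabla^mf)_k|\le2\Delta^m+\eta\sum_{j=1}^{m-1}2^{m-j}\Delta^j\le3\Delta^m .
\end{equation}

\emph{Encoder.} The symbols $y_k$ are integers. From them, both ends of the channel compute the sequence $\hat f$ defined by
\begin{equation}\label{rec}
\nabla^m\hat f=6\,a(q)\,y,\qquad \hat f_k=y_k=0\quad(k<0).
\end{equation}
Since $a(0)=1$, the number $\hat f_k$ equals $6y_k$ plus a function of the earlier symbols. At time $k\Delta\ge0$ the encoder can therefore choose the integer $y_k$ so that
\[
|\hat f_k-P_{k\Delta}(\sigma_k)|\le3 .
\]
This inequality also holds for $k<0$, where both terms vanish. By (\ref{forecast}),
\begin{equation}\label{six}
|\hat f_k-f_k|\le6\qquad\text{for all }k\in\Z .
\end{equation}
All these sequences vanish for sufficiently negative $k$, so (\ref{rec}) can be solved for $y$:
\[
6y=\frac1{a(q)}\nabla^mf+\frac{(1-q)^m}{a(q)}(\hat f-f).
\]
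Lemma \ref{filter}, (\ref{diff}) and (\ref{six}) give $6|y_k|\le9(2m+1)\rho$. Thus $y_k$ lies in a fixed set of at most $3(2m+1)\rho+1\le10m\rho$ integers. It is described by
\[
N=\lceil\log_2(10m\rho)\rceil\le\log_2(30m)+\frac{n\Delta}{\pi\ln2}=r_n\Delta
\]
bits, which proves (a).

\emph{Decoder.} Set
\[
g(s)=\sum_k\hat f_k\,\beta\Big(\frac{s-\sigma_k}\Delta\Big),\qquad v=-g^{(m)} .
\]
The $k$th term vanishes for $s\le\sigma_k-n\Delta$, and $\sigma_k-n\Delta\ge k\Delta+\vartheta_n$ by (\ref{H}). This proves (b). It also shows that $g$ vanishes near $s=0$. Consequently $\xi_{j+2}=\bar\xi_{j+2}-g^{(j)}$ for $0\le j<m$.

Fix $s\ge0$. By Lemma \ref{kernel}, for all $\sigma$,
\[
P_s(\sigma)-g(\sigma)=\sum_k\big(P_s(\sigma_k)-\hat f_k\big)\,\beta\Big(\frac{\sigma-\sigma_k}\Delta\Big).
\]
Differentiate $j$ times with respect to $\sigma$ and set $\sigma=s$. The left-hand side becomes $\xi_{j+2}(s)$ if $j<m$, and $v(s)$ if $j=m$. On the right-hand side only the indices with $|\sigma_k-s|<n\Delta\le H$ contribute. For these indices, $|P_s(\sigma_k)-\hat f_k|\le9$ by (\ref{forecast}) and (\ref{six}). Taking $j=0$ gives $|\xi_2(s)|\le9\cdot6m^2=\Gamma$. The remaining bounds in (c) hold with
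\[
K=18n\max_{0\le j\le m}\Delta^{-j}\sup_t|\beta^{(j)}(t)| .\qedhere
\]
\end{proof}

\begin{remark}
The delay enters this construction through the forecast error (\ref{forecast}), which in (\ref{six}) is simply added to the quantization error. As long as the two errors are comparable, the delay costs a bounded number of bits in a packet whose length is of order $\sqrt n$. This explains the absence of a trade-off in Theorem \ref{main}.
\end{remark}

\subsection{The encoder for the nonlinear system}

The encoder does not quantize the state of the process. It runs the model (\ref{model}) and generates the inputs $b_i$ itself, from the measured state. Let
\[
\gamma=\frac\eta4,\qquad \ell=\frac{72\Gamma^2}\eta,\qquad \alpha(z_1)=-3\Gamma\sat(z_1/\ell),
\]
and define
\begin{equation}\label{injection}
\begin{gathered}
e_2=z_2-\xi_2-\alpha(z_1),\qquad e_i=z_i-\xi_i\quad(3\le i\le n),\\
b_i=\eta_i\sat(e_i/\gamma)\quad(2\le i\le n).
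\end{gathered}
\end{equation}
The symbols $y_k$ and the control $v$ are those of Lemma \ref{core}. The same $v$ drives the process and the model. It is available to the encoder because it is a function of symbols already sent.

On each interval $[k\Delta,(k+1)\Delta]$ the control is determined by $y_0,\ldots,y_k$, and the right-hand side of (\ref{model}), (\ref{injection}) is globally Lipschitz in $\xi$. Hence the closed loop has a unique solution for all $s\ge0$. The saturations enforce (\ref{b}), so \emph{the conclusions of Lemma \ref{core} hold at all times, whatever the process does}. It remains to show that the process approaches the model.

\begin{lemma}\label{capture}
Let $T\ge T_n:=4\big(1+m(K+1)^2\big)/\eta$ and $\mu\le1/(30\Gamma)$. Then every closed-loop solution eventually satisfies
\[
|z_1|\le\ell,\qquad |z_2|\le5\Gamma,\qquad |z_i|\le K+1\quad(3\le i\le n).
\]
\end{lemma}

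\begin{proof}
We repeatedly use an elementary fact. Let $\psi$ be locally absolutely continuous, and let $c,\lambda>0$. If eventually $\sgn(\psi)\psi'\le-c$ at almost all times at which $|\psi|\ge\lambda$, then eventually $|\psi|\le\lambda$.

Put $e_{n+1}=0$. Subtracting (\ref{model}) from (\ref{zsys}) eliminates the control:
\begin{equation}\label{mismatch}
(z_i-\xi_i)'=e_{i+1}+\varphi_i-\eta_i\sat(e_i/\gamma),\qquad 2\le i\le n .
\end{equation}
We show by descending induction that, for $i=n,\ldots,2$,
\begin{equation}\label{IH}
|e_{i+1}+\varphi_i|\le\eta_i/2\quad\text{eventually.}
\end{equation}

\emph{Initial step.} For $i=n$ this is the bound $|\varphi_n|\le1$.

\emph{Inductive step.} Let $2\le i<n$, and assume (\ref{IH}) for all indices $j>i$. For such $j$, (\ref{mismatch}) eventually gives $\sgn(e_j)e_j'\le-\eta_j/2$ whenever $|e_j|\ge\gamma$. So eventually $|e_j|\le\gamma$ and $|z_j|\le K+1$. Then $\mu T^{2-j}|z_j|\le(K+1)/T\le1$, and (\ref{phi}) yields
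\[
|\varphi_i|\le\frac{1+m(K+1)^2}T\le\frac\eta4 .
\]
Since $|e_{i+1}|\le\gamma=\eta/4$, (\ref{IH}) holds for $i$. This completes the induction, and also proves the bounds on $z_3,\ldots,z_n$.

\emph{The first two equations.} If $|z_2-\xi_2|\ge3\Gamma+\gamma$, then $|e_2|\ge\gamma$ and $e_2$ has the sign of $z_2-\xi_2$. By (\ref{mismatch}) and (\ref{IH}) with $i=2$, it follows that eventually $|z_2-\xi_2|\le3\Gamma+\gamma$, and so $|z_2|\le5\Gamma$. Then $\mu|z_2|\le1/6$, and (\ref{phi}) applies with $i=1$:
\[
|\varphi_1|\le25\mu\Gamma^2+\frac{1+m(K+1)^2}T\le\frac56\Gamma+\frac14\le\Gamma .
\]
Hence eventually $|z_1'|\le6\Gamma$ and
\[
|(\alpha(z_1))'|\le18\Gamma^2/\ell=\eta/4\le\eta_2/4 .
\]
Using (\ref{mismatch}) and (\ref{IH}) again, we get $\sgn(e_2)e_2'\le-\eta_2/4$ whenever $|e_2|\ge\gamma$. Thus eventually $|e_2|\le\gamma$, and then
\[
z_1'=-3\Gamma\sat(z_1/\ell)+(e_2+\xi_2+\varphi_1),\qquad
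|e_2+\xi_2+\varphi_1|\le2\Gamma+\gamma<3\Gamma .
\]
We conclude that eventually $|z_1|\le\ell$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{upper}]
Send $y_k$ at time $t_k=k\Delta T$. By Lemma \ref{core}(a), $R_{av}=N/(\Delta T)\le r_n/T\le R$. By Lemma \ref{core}(b), the decoder does not use $y_k$ before time $t_k+\vartheta_nT\ge t_k+\theta$. Since $30\Gamma=1620m^2$, condition (\ref{uppercond}) implies the assumptions of Lemma \ref{capture}. In the original coordinates, that lemma and Lemma \ref{core}(c) give the assertions with $C_n=\max\{\ell,5\Gamma,K+1\}$.
\end{proof}

\subsection{Lower bounds}

In the next two lemmas, a scheme and an initial state are fixed, $\zeta$ satisfies $\zeta^{(m)}=u+w_n$, and the other components of $w$ are zero.

\begin{lemma}\label{delay}
If $\theta>0$, there is a disturbance with $|w_n|\le d$ for which
\[
\limsup_{t\to\infty}\frac1t\int_0^t\zeta^2\ge\frac1{2m+1}\Big(\frac{d\,\theta^m}{m!}\Big)^2 .
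\]
\end{lemma}

\begin{proof}
Suppose that $w_n$ has been chosen on $[0,j\theta)$. This fixes the packets sent up to time $j\theta$, and hence $u$ on $I=[j\theta,(j+1)\theta)$. The two choices $w_n=\pm d$ on $I$ give
\[
\zeta(t)=\zeta_0(t)\pm d\,(t-j\theta)^m/m!,\qquad t\in I,
\]
with the same function $\zeta_0$. The average of the two values of $\int_I\zeta^2$ is at least $d^2\theta^{2m+1}/((2m+1)(m!)^2)$. Choose a sign which gives the larger value, and proceed to the next interval.
\end{proof}

\begin{lemma}\label{rate}
Let $\kappa=\sqrt{2\eu/\pi^3}=0.418\ldots$ and $\varepsilon>0$. If
\[
R_{av}<\frac m{\pi\ln2}\Big(\frac{\kappa d}\varepsilon\Big)^{1/m},
\]
there is a disturbance with $|w_n|\le d$ for which $\limsup_{t\to\infty}t^{-1}\int_0^t\zeta^2\ge\varepsilon^2$.
\end{lemma}

\begin{proof}
Put $\tau=\pi(\varepsilon/(\kappa d))^{1/m}$, so that the assumption reads
\begin{equation}\label{gap}
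R_{av}\,\tau\ln2<m .
\end{equation}
Let $w_n=\nu_k$ on $[k\tau,(k+1)\tau)$, where the $\nu_k$ are independent and uniformly distributed on $[-d,d]$.

Let $B$ be the convolution of $m+1$ copies of the indicator function of $[0,1)$, that is, the cardinal B-spline of degree $m$. It is supported in $[0,m+1]$, and $B^{(m)}$ is the $m$th backward difference of that indicator function. Define $c_k$ by $c_k=0$ for $k<0$ and $(\nabla^mc)_k=\tau^m\nu_k$ for $k\ge0$. Then
\[
f(t)=\sum_{k\ge0}c_kB(t/\tau-k)
\]
solves $f^{(m)}=w_n$ with zero initial conditions. Therefore $\zeta=f-g$, where $g$ is determined by the initial state and by $u$. On $[0,L\tau]$, the function $g$ belongs to a list of at most $2^{S(L\tau)}$ functions, and this list does not depend on the disturbance.

Fix a function $g$ from the list and an integer $L=J+m$, with $J\ge1$. We estimate the probability that
\begin{equation}\label{ball}
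\int_0^{L\tau}(f-g)^2\le\varepsilon^2L\tau .
\end{equation}

\emph{A determinant.} Let $G$ be the Gram matrix in $L^2(\R)$ of the functions $B(\cdot-k)$, $0\le k<J$. For a real monic polynomial $p(q)=\sum p_kq^k$, Plancherel's theorem and Jensen's inequality give
\[
\int_\R\Big(\sum_kp_kB(t-k)\Big)^2dt
\ge\frac1{2\pi}\int_{-\pi}^\pi|p(\eu^{\iu\omega})|^2
\Big|\frac{2\sin(\omega/2)}\omega\Big|^{2m+2}d\omega
\ge\Big(\frac\eu\pi\Big)^{2m+2}.
\]
Here we used that, on $[-\pi,\pi]$, the mean of $\ln|p(\eu^{\iu\omega})|$ is nonnegative, the mean of $\ln|2\sin(\omega/2)|$ is zero, and the mean of $\ln|\omega|$ is $\ln\pi-1$. A Gram determinant is the product of the squared distances of each vector from the span of the preceding ones. Hence
\begin{equation}\label{det}
\sqrt{\det G}\ge(\eu/\pi)^{(m+1)J}.
\end{equation}

\emph{A volume.} The event (\ref{ball}) depends only on $(c_0,\ldots,c_{L-1})$. This vector is the image of $(\nu_0,\ldots,\nu_{L-1})$ under a triangular matrix whose diagonal entries are $\tau^m$. Its density is therefore at most $(2d\tau^m)^{-L}$. Its entries are obtained by $m$ summations, so they are at most $d\tau^mL^m$ in absolute value.

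Fix the last $m$ entries. The splines which multiply $c_0,\ldots,c_{J-1}$ are supported in $[0,L\tau]$. By orthogonal projection onto their span, (\ref{ball}) confines $(c_0,\ldots,c_{J-1})$ to a translate of the ellipsoid $\{c\in\R^J:c^TGc\le\varepsilon^2L\}$. The unit ball of $\R^J$ has volume at most $(2\pi\eu/J)^{J/2}$, and $(L/J)^{J/2}\le\eu^{m/2}$. By (\ref{det}), the volume of the ellipsoid is at most
\[
\eu^{m/2}\Big(\sqrt{2\pi\eu}\;\varepsilon\,(\pi/\eu)^{m+1}\Big)^J
=\eu^{m/2}\big(2d\tau^m\eu^{-m}\big)^J,
\]
where the equality follows from the definitions of $\tau$ and $\kappa$. Integrating over the last $m$ entries, we find that (\ref{ball}) has probability at most
\[
(2d\tau^m)^{-L}\,(2d\tau^mL^m)^m\,\eu^{m/2}\big(2d\tau^m\eu^{-m}\big)^J
=L^{m^2}\eu^{m/2}\eu^{-m(L-m)} .
\]

\emph{Conclusion.} The probability that (\ref{ball}) holds for some $g$ in the list is at most
\[
2^{S(L\tau)}L^{m^2}\eu^{m/2}\eu^{-m(L-m)} .
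\]
By (\ref{bits}) and (\ref{gap}), this is summable in $L$. By the Borel--Cantelli lemma, almost every disturbance satisfies $\int_0^{L\tau}\zeta^2>\varepsilon^2L\tau$ for all large $L$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}]
By (\ref{drift}), it suffices to find a disturbance for which $\limsup t^{-1}\int_0^t\zeta^2>1/(4M^2)$. Under the first condition in (\ref{lowercond}), apply Lemma \ref{rate} with $\varepsilon=5\kappa/(4M)$, which exceeds $1/(2M)$. Under the second, apply Lemma \ref{delay}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\delta_n=(1620m^2T_n^m)^{-1}$, and let the constant $c_n$ of the theorem be the largest of the four numbers
\[
\frac nm\Big(\frac54\Big)^{1/m},\qquad
\frac\eu n\Big(\frac{m!\sqrt{2m+1}}2\Big)^{1/m},
\]
\[
\frac{r_n\pi\ln2}n\,(1620m^2)^{1/m},\qquad
\frac n{\eu\,\vartheta_n}\,(1620m^2)^{1/m}.
\]
By (\ref{rtheta}) and Stirling's formula, each of them is $1+O(n^{-1/2}\ln n)$. Because of the first two, the assumption of (i) implies (\ref{lowercond}) for every scheme with $R_{av}\le R$, so Proposition \ref{lower} applies. Because of the last two and the choice of $\delta_n$, the assumptions of (ii) imply (\ref{uppercond}) with $T=(1620m^2Md)^{-1/m}$, so Proposition \ref{upper} applies.
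\end{proof}

\begin{proof}[Proof of Corollary \ref{linear}]
Take $T=\max\{r_n/R,\theta/\vartheta_n\}$ with $n=m+1$. After scaling, the chain is (\ref{model}) with $\zeta=dT^m\xi_2$, $b_n=w/d$ and all other $b_i$ equal to zero. The encoder can recover the past of $w$, almost everywhere, from the state and the control. Lemma \ref{core} gives the upper bound, and Lemmas \ref{delay} and \ref{rate} give the lower bound, in
\[
\max\Big\{\frac{\theta^m}{m!\sqrt{2m+1}},\ \kappa\Big(\frac m{\pi R\ln2}\Big)^m\Big\}
\le\frac{E_m(d,R,\theta)}d\le54m^2\,T^m .
\]
Take $m$th roots and use (\ref{rtheta}) and Stirling's formula.
\end{proof}

\section{Conclusion}

The zero infimal rate and the infinite delay margin of feedforward systems do not, in general, survive a persistent disturbance. In the worst case over the class and for small $d$, they are replaced by quantities of order $d^{1/(n-1)}$ and $d^{-1/(n-1)}$, and the constants in (\ref{star}) are asymptotically exact in high dimension. The decoder uses each packet only from a prescribed time on, so the same scheme tolerates unknown and time-varying delays bounded by $\vartheta_nT$, provided that the packets arrive in order.

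The theorem concerns the worst case. Particular systems, such as a chain of integrators, remain controllable to a bounded set at any positive rate and with any delay. Our encoder measures the state continuously and knows $d$, and it guarantees the ultimate bound (\ref{ultimate}) rather than convergence when $w=0$. We leave open the exact constants for fixed $n$, and the description of the individual systems for which the threshold is positive.

\begin{center}APPENDIX\end{center}

\begin{center}Proof of Lemma \ref{filter}\end{center}

We use the following theorem of Boyd and Doyle \cite{bd}. For a causal, stable, single-input single-output linear discrete-time system of order at most $m$, the $\ell^1$ norm of the impulse response is at most $2m+1$ times the maximum modulus of the transfer function on the unit circle.

The trigonometric polynomial
\[
p(\omega)=|1-\eu^{\iu\omega}|^{2m}+\Delta^{2m}
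\]
is even, strictly positive and of degree $m$. By the Fej\'er--Riesz theorem, $p(\omega)=\rho_0^2|a(\eu^{\iu\omega})|^2$, where $\rho_0>0$ and $a$ is a real polynomial of degree at most $m$, with $a(0)=1$ and no zeros in the closed unit disc. Both $\Delta^m/a(q)$ and $(1-q)^m/a(q)$ therefore define causal stable systems of order at most $m$, and both have modulus at most $\rho_0$ on the unit circle. It remains to prove that $\rho_0\le\rho$.

Since $\ln|a|$ is harmonic in the disc and vanishes at the origin,
\[
\ln\rho_0=\frac1{2\pi}\int_0^\pi\ln p(\omega)\,d\omega .
\]
With $\lambda=2\sin(\omega/2)$, we have
\[
\ln p\le2m\ln\lambda+\ln2+2m\max\{0,\ln(\Delta/\lambda)\},
\]
and the first term has integral zero over $0\le\omega\le\pi$. Hence
\[
\ln\rho_0\le\frac{\ln2}2+\frac m\pi\int_0^\Delta\frac{\ln(\Delta/\lambda)}{\sqrt{1-\lambda^2/4}}\,d\lambda
\le\frac{\ln2}2+\frac{m(1+\Delta^2)\Delta}\pi .
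\]
As $m(1+\Delta^2)=m+1/9\le n$, this gives $\rho_0\le\rho$. \qed

\begin{center}Proof of Lemma \ref{kernel}\end{center}

Let $\Lambda_i$, $|i|\le m$, be the Lagrange basis polynomials for the nodes $-m,\ldots,m$:
\[
\Lambda_i(t)=\prod_{|j|\le m,\ j\ne i}\frac{t-j}{i-j}.
\]
The denominator has absolute value $(m+i)!\,(m-i)!\ge(m!)^2$. For $0\le t\le1$ we have $|t-j|\le|j|+1$ if $j\le0$, and $|t-j|\le j$ if $j\ge1$. All these upper bounds are at least one, so the numerator is at most $(m+1)!\,m!$ in absolute value. By symmetry, $|\Lambda_i(t)|\le m+1$ for $|t|\le1$. Hence
\begin{equation}\label{lebesgue}
\sum_{|i|\le m}|\Lambda_i(t)|\le(2m+1)(m+1)\le6m^2,\qquad |t|\le1 .
\end{equation}

Choose a $C^\infty$ function $\chi\ge0$ which vanishes for $|t|\ge1$ and satisfies $\sum_{j\in\Z}\chi(t-j)=1$. Set
\[
\beta(t)=\sum_{|i|\le m}\chi(t+i)\Lambda_i(t+i).
\]
Then $\beta(t)=0$ for $|t|\ge m+1=n$, and for every sequence $(c_k)$,
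\[
\sum_kc_k\beta(t-k)=\sum_j\chi(t-j)\sum_{|i|\le m}c_{j+i}\Lambda_i(t-j).
\]
If $c_k=P(k)$ with $\deg P<m$, each inner sum equals $P(t)$, which proves the first assertion. The second follows from (\ref{lebesgue}) on taking $c_k=\sgn\beta(t-k)$ for fixed $t$. \qed

\end{document}
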